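# Optimal Dimension-Free Exponents for Approximation by Perceptrons with Bounded Inner Weights

Claude

*Autonomous unpublished manuscript*

We consider functions on the Euclidean unit ball of $\mathbb R^d$ that are averages of neurons $\pm\sigma(a^Tx+b)$ with $|a|\le R$ and $b\in\mathbb R$, where $\sigma$ is Lipschitz continuous and not affine. We determine the supremum of the exponents $\gamma$ for which $n$ neurons achieve the error $\mathcal O(n^{-\gamma})$ in $L^r(\nu)$, $1\le r<\infty$, uniformly in $d$ and in the probability measure $\nu$. It equals $\Gamma(w/R)$, where $w$ is the supremum of the half-widths of the strips in which $\sigma'$ is bounded and holomorphic. The function $\Gamma$ is the same for all activations. It increases strictly from $\Gamma(0)=\frac12$ to $\Gamma(1)=1$ and is constant afterwards. We give a variational formula and explicit two-sided bounds for it, but no closed form. The same exponent is optimal in the uniform norm if constants may grow polynomially in $d$. The upper bounds hold with bounded outer coefficients, and the lower bounds hold for arbitrary sums of continuous ridge functions.

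*Key Words:* neural networks; dimension-free error bounds; converse theorems; ridge functions; Schatten norms.

## 1. INTRODUCTION

We study how fast networks with one hidden layer,

$$g(x)=\sum_{j=1}^n c_j\phi(x,t_j),\qquad c_j\in\mathbb R,\ t_j\in P, \tag{1}$$

can converge if neither the exponent nor the constant may depend on the number of inputs. Throughout, $x$ ranges over the closed Euclidean unit ball $\Omega\subset\mathbb R^d$. Our main interest is in perceptrons with bounded inner weights,

$$\phi(x,(a,b))=\sigma(a^Tx+b),\qquad P=\{(a,b):|a|\le R,\ b\in\mathbb R\}. \tag{2}$$

Let $X_n$ be the set of functions (1). Let $\mathcal F$ be the closure in $C(\Omega)$ of all such sums, of any length, with $\sum|c_j|\le1$. This class contains every function with a representation

$$f=\int_P h(t)\,\phi(\cdot,t)\,dt,\qquad \|h\|_{L^1(P)}\le1, \tag{3}$$

that converges absolutely in $C(\Omega)$. For bounded $\phi$, Maurey's sampling argument (see [1, 12]) gives

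$$\inf_{g\in X_n}\|f-g\|_{L^2(\nu)}=\mathcal O(n^{-1/2}),\qquad f\in\mathcal F, \tag{4}$$

uniformly in $d$ and in the probability measure $\nu$ on $\Omega$.

In a fixed dimension, (4) can be improved (cf. [9]). For bounded $P\subset\mathbb R^m$, Burger and Neubauer [2] obtained the exponent $\frac12+\frac\rho m$ for $\rho$-Hölder kernels and bounded $h$. For $C^k$ kernels they obtained the exponent $\frac km$ with fixed knots $t_j$. They pointed out that the latter beats (4) only when the smoothness is large compared with the dimension. Mhaskar [10] and Siegel and Xu [15] combined the two gains, and Siegel [14] found the optimal uniform exponents for powers of the ReLU. For recent results on analytic activations in a fixed dimension, see [6]. In all these estimates, either the gain over $\frac12$ disappears as $d\to\infty$ or the constants depend on $d$. We know of no published exponent above $\frac12$ for sigmoidal perceptrons that holds uniformly in $d$ and $\nu$.

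We therefore ask for the supremum $\gamma^*$ of all $\gamma$ such that

$$\inf_{g\in X_n}\|f-g\|_{L^r(\nu)}\le Cn^{-\gamma}\qquad\text{for all } n,\ d,\ \nu \text{ and } f\in\mathcal F, \tag{5}$$

with one constant $C$. Here $1\le r<\infty$ is fixed.

The answer involves an extremal problem in which $\sigma$ does not occur. For an $M\times N$ matrix $B$, let $s_1(B)\ge s_2(B)\ge\cdots$ be the singular values of $B/\sqrt{MN}$, and put

$$\|B\|_\gamma:=\Big(\sum_j s_j(B)^{1/\gamma}\Big)^\gamma,\qquad \tfrac12\le\gamma\le1 . \tag{6}$$

This is a normalized Schatten norm. Define

$$\kappa(\gamma):=\sup\ \frac1\lambda\log\big\|(e^{i\lambda a_l^Tx_j})_{j,l}\big\|_\gamma , \tag{7}$$

where the supremum is over all $\lambda>0$ and all finite sequences $(x_j)$, $(a_l)$ in a Euclidean unit ball of any dimension. We shall see that $\kappa$ is an increasing homeomorphism of $[\frac12,1]$ onto $[0,1]$. Let $\Gamma$ be its inverse, extended by $\Gamma=1$ on $[1,\infty]$.

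Let $w(\sigma)$ be the supremum of all $y>0$ such that $\sigma$ extends holomorphically to $|\Im z|<y$ with bounded derivative. Put $w(\sigma)=0$ if there is no such $y$. Our main result is that, for every Lipschitz continuous $\sigma$ that is not affine,

$$\gamma^*=\Gamma\big(w(\sigma)/R\big). \tag{8}$$

As in Bernstein's theorem on polynomial approximation, the rate is thus governed by a domain of holomorphy. When $\gamma^*<1$, the rate in turn determines $w(\sigma)$. For $\sigma=\tanh$, the exponent is $1$ precisely when $R\le\pi/2$, and beyond this value it decreases strictly to $\frac12$.

Section 2 contains upper and lower bounds for general kernels in terms of singular values. In Section 3 we estimate $\kappa$, prove (8), and treat an exponentially weighted version of Barron's Fourier condition.

## 2. UPPER AND LOWER ERROR BOUNDS

For a kernel $\psi$ on $\Omega\times P$, let $\|\psi\|_\gamma$ be the supremum of $\|(\psi(x_j,t_l))_{j,l}\|_\gamma$ over all finite sequences in $\Omega$ and $P$. Repetitions are allowed.

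The upper bound is obtained by repeatedly removing a fixed fraction of the neurons, as is customary in discrepancy theory (cf. [14]). We use a version of the random walk of Lovett and Meka [7].

LEMMA 2.1. *Let $W\subset\mathbb R^N$ be a subspace of codimension at most $N/4$, let $G$ be a standard Gaussian vector in $W$, and let $\|\cdot\|$ be a seminorm on $W$. Then there is $\xi\in W\cap[-1,1]^N$ with at least $N/4$ coordinates equal to $-1$ and with $\|\xi\|\le8\,\mathbb E\|G\|$.*

*Proof.* Let $\beta_t$ be a Brownian motion in $W$, and put $\xi_t=\int_0^tQ_s\,d\beta_s$. A coordinate of $\xi_t$ is called frozen once it has reached $\pm1$, and $Q_s$ is the orthogonal projection onto the vectors of $W$ that vanish at all frozen coordinates. This projection changes at no more than $N$ stopping times.

Since $2Q_s-I$ is orthogonal on $W$, the process $\beta_t'=\int_0^t(2Q_s-I)\,d\beta_s$ is again a Brownian motion. From $\xi_t=(\beta_t+\beta_t')/2$ we get $\mathbb E\|\xi_{16}\|\le4\,\mathbb E\|G\|$. So the required norm bound holds with probability at least $\frac12$.

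While fewer than $N/2$ coordinates are frozen, $Q_s$ has rank at least $N/4$. Since

$$\mathbb E\int_0^{16}\operatorname{rank}Q_s\,ds=\mathbb E|\xi_{16}|^2\le N,$$

at least $N/2$ coordinates are frozen at time $16$ with probability at least $\frac34$. For an outcome with both properties, one of $\pm\xi_{16}$ is as required. ∎

THEOREM 2.1. *Let $\frac12\le\gamma\le1$, and suppose that the real kernel $\phi$ satisfies*

$$|\phi(x,t)-\phi(x',t)|\le L|x-x'|,\qquad \|\phi-\phi(0,\cdot)\|_\gamma\le L. \tag{9}$$

*Then, for $f\in\mathcal F$, $n\ge2$, $1\le r<\infty$ and every probability measure $\nu$ on $\Omega$,*

$$\inf_g\|f-g\|_{L^r(\nu)}\le CL\sqrt r\;n^{-\gamma}, \tag{10}$$

$$\inf_g\|f-g\|_{C(\Omega)}\le CL\sqrt{d\log n}\;n^{-\gamma}. \tag{11}$$

*The infima are over $g\in X_n$ with $\sum|c_j|\le1$, and $C$ is an absolute constant.*

*Proof.* By density we may assume that $f=\sum_{j=1}^Nc_j\phi_j$, where $\phi_j=\pm\phi(\cdot,t_j)$, $c_j>0$ and $\sum c_j\le1$. A multiple of the $\phi_j$ with the largest $|\phi_j(0)|$, with coefficient at most one in modulus, agrees with $f$ at $0$. Its error is at most $2L$. Hence we may also assume $N>n\ge32$.

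Order the coefficients increasingly, and put $N'=\lceil N/2\rceil$ and $k=\lfloor N/32\rfloor$. Then $c_j\le2/N$ for $j\le N'$. Let

$$\Phi(x):=(\phi_j(x)-\phi_j(0))_{j\le N'}.$$

Take any points $x_1,\dots,x_M\in\Omega$, and let $B$ have the rows $\Phi(x_i)^T$. By (9), $s_k(B)\le Lk^{-\gamma}$, and therefore

$$\sum_{j>k}s_j(B)^2\le s_k(B)^{2-1/\gamma}L^{1/\gamma}\le L^2k^{1-2\gamma}.$$

The matrix $S=M^{-1}\sum_i\Phi(x_i)\Phi(x_i)^T$ has the eigenvalues $N's_j(B)^2$. Consequently,

$$\min_{0\le A\le I,\ \operatorname{tr}A\le k}\operatorname{tr}\big((I-A)S\big)\le N'L^2k^{1-2\gamma}.$$

By continuity, this holds for every $S$ in the compact convex hull of $\{\Phi(x)\Phi(x)^T:x\in\Omega\}$. The minimax theorem gives one $A$ that works for all these $S$. Let $\Pi$ be the spectral projection of $A$ for the interval $[\frac12,1]$. Then $\operatorname{rank}\Pi\le2k$ and $I-\Pi\le2(I-A)$, so that

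$$|(I-\Pi)\Phi(x)|^2\le2N'L^2k^{1-2\gamma}\qquad\text{for all }x\in\Omega. \tag{12}$$

Write $c\xi=(c_j\xi_j)_{j\le N'}$, and define

$$W:=\Big\{\xi\in\mathbb R^{N'}:\ \Pi(c\xi)=0,\ \sum c_j\xi_j=0,\ \sum c_j\xi_j\phi_j(0)=0\Big\}.$$

Its codimension is at most $2k+2\le N'/4$. For $\xi\in W$ we have

$$Z_\xi(x):=\sum_{j\le N'}c_j\xi_j\phi_j(x)=(c\xi)^T(I-\Pi)\Phi(x).$$

If $G$ is standard Gaussian in $W$, then by (12) each $Z_G(x)$ is a centered Gaussian variable with standard deviation at most $CLN^{-\gamma}$. Fubini's theorem yields

$$\mathbb E\|Z_G\|_{L^r(\nu)}\le CL\sqrt r\,N^{-\gamma}.$$

For the uniform norm, take a $1/N$-net of $\Omega$ with at most $(3N)^d$ points. The Lipschitz constant of $Z_G$ is at most $L\sum c_j|G_j|$, whose mean is at most $L$. The usual bound for a maximum of Gaussian variables gives

$$\mathbb E\|Z_G\|_{C(\Omega)}\le CL\sqrt{d\log N}\,N^{-\gamma}+L/N.$$

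Now apply Lemma 2.1 to the seminorm $\xi\mapsto\|Z_\xi\|$, in the norm under consideration. Passing from $f$ to $f+Z_\xi$ replaces $c_j$ by $c_j(1+\xi_j)$ for $j\le N'$. The new coefficients are nonnegative and have the same sum, and at least $N/8$ of them vanish.

We repeat this step until at most $n$ terms remain. The lengths at which it is applied all exceed $n$, and each is at least $8/7$ times the next. Summing the errors proves (10) and (11). ∎

*Remark 2.1.* If $f$ is itself a finite network, the proof only selects and reweights its neurons. For $r=2$, the theorem is close to known bounds for kernel quadrature in terms of singular values; see [11] for positive weights. The minimax step is what gives the other norms.

We turn to lower bounds. Let $\mathcal R_n$ be the set of all sums $\sum_{i=1}^n\psi_i(e_i^Tx)$ with unit vectors $e_i$ and arbitrary continuous functions $\psi_i$. A single ridge function can interpolate any data on a finite set, so we replace point evaluations by averages.

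Given $x_1,\dots,x_M\in\Omega$ and $K\in\mathbb N$, let $\rho_j$ be the probability density on $\Omega$ proportional to

$$\big(1-|x-x_j|^2/4\big)^K. \tag{13}$$

For $0<\eta\le1$, the set $x_j+\frac\eta4(\Omega-x_j)$ lies in $\Omega$, has relative volume $(\eta/4)^d$, and is within distance $\eta/2$ of $x_j$. Hence

$$\int_{|x-x_j|>\eta}\rho_j\,dx\le\Big(\frac4\eta\Big)^d\Big(\frac{1-\eta^2/4}{1-\eta^2/16}\Big)^K\le\Big(\frac4\eta\Big)^de^{-K\eta^2/8}. \tag{14}$$

We shall use the following form of Warren's theorem [16] (see [5]): $D$ real polynomials of degree at most $\Delta$ in $u\le D$ variables take at most $(8e\Delta D/u)^u$ sign patterns in $\{-1,0,1\}^D$. Its use for ridge approximation goes back to Maiorov [8].

THEOREM 2.2. *Let $f_1,\dots,f_N\in\mathcal F$, and let $F$ be the $M\times N$ matrix with entries $\int_\Omega f_l\rho_j\,dx$. Let $n\ge1$ and $v:=n(d+(2K+1)^2)$, and suppose that the integer $D$ satisfies*

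$$25\,v\log\big(11(2K+1)M\big)\le D\le\min(M,N). \tag{15}$$

*Then there are $f\in\mathcal F$ and a probability measure $\nu$ on $\Omega$ with polynomial density such that*

$$\inf_{g\in\mathcal R_n}\|f-g\|_{L^1(\nu)}\ge\frac{s_D(F)}2\sqrt{\frac vD}. \tag{16}$$

*Proof.* For a function $g$, write $\bar g=(\int g\rho_j\,dx)_{j\le M}$. The integral

$$\int_\Omega\psi(e^Tx)\big(1-|x-z|^2/4\big)^Kdx$$

is a polynomial in $z$ of degree at most $2K$, and it is invariant under the orthogonal maps that fix $e$. It therefore has the form $\sum_{k,l=0}^{2K}m_{kl}(e^Tz)^k|z|^{2l}$. Regarding the vectors $e$ and the numbers $m_{kl}$ as variables, we see that $\{\bar g:g\in\mathcal R_n\}$ lies in the image of a polynomial map of degree at most $\Delta=2K+1$ in $v$ variables.

Write $s_i=s_i(F)$. We may assume $s_D>0$. Let $u_i$ and $u_i'$ be corresponding orthonormal left and right singular vectors. Define

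$$T:\mathbb R^M\to\mathbb R^D,\qquad Tz=M^{-1/2}(u_i^Tz)_{i\le D}.$$

The columns $\tau_j$ of $T$ satisfy $\sum|\tau_j|^2=D/M$, so $\sum|\tau_j|\le\sqrt D$. Put

$$\nu_j:=|\tau_j|\Big/\sum_i|\tau_i|,\qquad d\nu:=\sum_j\nu_j\rho_j\,dx.$$

Let $Y$ be the set of all vectors $T\bar g+z$, where $g\in\mathcal R_n$ and $z$ is a linear combination of at most $v$ columns of $T$. By Warren's theorem and (15), the number of sign patterns in $Y$ is at most

$$M^v(4e\Delta D/v)^{2v}\le(11\Delta M)^{3v}<e^{D/8}.$$

Replace zero signs by $+1$. By Hoeffding's inequality, a Hamming ball of radius $D/4$ in $\{\pm1\}^D$ has at most $2^De^{-D/8}$ elements. So some $\varepsilon\in\{\pm1\}^D$ differs from each of these patterns in more than $D/4$ places. Hence

$$\operatorname{dist}\big(s_DD^{-1/2}\varepsilon,\,Y\big)\ge s_D/2. \tag{17}$$

Set

$$h:=\frac{s_D}{\sqrt{ND}}\sum_{i\le D}\frac{\varepsilon_i}{s_i}\,u_i',\qquad f:=\sum_lh_lf_l.$$

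Then $\sum|h_l|\le\sqrt N\,|h|\le1$, so $f\in\mathcal F$. Moreover, $T\bar f=TFh=s_DD^{-1/2}\varepsilon$.

Let $g\in\mathcal R_n$ and $\eta=\|f-g\|_{L^1(\nu)}$. We have

$$\sum_j|\bar f_j-\bar g_j|\,|\tau_j|\le\sqrt D\sum_j\nu_j|\bar f_j-\bar g_j|\le\sqrt D\,\eta.$$

Sample $v$ columns independently, with probabilities proportional to $|\bar f_j-\bar g_j||\tau_j|$. Maurey's variance estimate shows that some combination of $v$ columns lies within $\eta\sqrt{D/v}$ of $T(\bar f-\bar g)$. Thus $\operatorname{dist}(T\bar f,Y)\le\eta\sqrt{D/v}$, and (16) follows from (17). ∎

## 3. APPLICATIONS TO PERCEPTRONS

We first collect the properties of the norm (6) and of the function (7) that are needed.

LEMMA 3.1. *Let $|x_j|\le\alpha$ and $|a_l|\le\beta$, and let $u(t)=\sum u_kt^k$ be entire. Then, for every complex matrix $B$ and $\frac12\le\gamma\le1$,*

$$\big\|\big(u(a_l^Tx_j)B_{jl}\big)\big\|_\gamma\le\sum_k|u_k|(\alpha\beta)^k\,\|B\|_\gamma.$$

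*Proof.* It suffices to treat $u(t)=t$ and $\alpha=\beta=1$. Let $Y_k$ and $A_k$ be the diagonal matrices formed from the $k$th coordinates of the $x_j$ and of the $a_l$. The map in question is $B\mapsto\sum_kY_kBA_k$, where

$$\sum_kY_k^2\le I,\qquad\sum_kA_k^2\le I. \tag{18}$$

By the Cauchy–Schwarz inequality, it is a contraction in the operator norm. It is self-adjoint for the trace inner product, so it is also a contraction in the trace norm. Interpolation gives the other Schatten norms. ∎

The upper estimate in the next proposition adapts to Schatten norms an idea from the computation of entangling rates in quantum information theory [3, 4]. There the corresponding quantity is an entropy.

PROPOSITION 3.1. *The function $\kappa$ is convex, continuous and strictly increasing on $[\frac12,1]$, with $\kappa(\frac12)=0$ and $\kappa(1)=1$. For $\frac12<\gamma<1$ and $p=1/\gamma$,*

$$\sup_{0<t<\pi/2}\frac{\log(\cos^pt+\sin^pt)}{pt}\ \le\ \kappa(\gamma)\ \le\ \max_{0\le\tau\le1}\frac{\tau^{p-1}-\tau}{1+\tau^p}. \tag{19}$$

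*Proof.* In (7), take $\lambda=t$ and the points $\pm1\in\mathbb R$ on both sides. The normalized singular values are $\cos t$ and $\sin t$. This gives the lower bound, also for $\gamma=1$.

Let $\bar\kappa$ denote the right side of (19), and let $B(\lambda)=(e^{i\lambda a_l^Tx_j})$. Repeating all rows equally often, or all columns equally often, does not change (6). So we may assume that $B$ is square. In the notation of Lemma 3.1, $B'=i\sum_kY_kBA_k$.

Fix $\lambda$, and write $B=cUSV^*$ with $c>0$, unitary $U$ and $V$, and $S=\operatorname{diag}(s_j)$, where $s_j\ge0$ and $\sum s_j^p=1$. The Hermitian matrices $\tilde Y_k=U^*Y_kU$ and $\tilde A_k=V^*A_kV$ still satisfy (18). The Schatten norm is differentiable for $p>1$, with gradient $US^{p-1}V^*$ at $B$. Therefore

$$
\begin{aligned}
\frac d{d\lambda}\log\|B\|_\gamma
&=-\Im\sum_k\operatorname{tr}\big(S^{p-1}\tilde Y_kS\tilde A_k\big)\\
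&=-\frac12\sum_{k,j,l}\big(s_j^{p-1}s_l-s_l^{p-1}s_j\big)\,\Im\big((\tilde Y_k)_{jl}(\tilde A_k)_{lj}\big).
\end{aligned}
$$

By homogeneity, $|s_j^{p-1}s_l-s_l^{p-1}s_j|\le\bar\kappa\,(s_j^p+s_l^p)$. Using symmetry in $j$ and $l$, the Cauchy–Schwarz inequality and (18), we obtain

$$\frac d{d\lambda}\log\|B\|_\gamma\le\bar\kappa\sum_js_j^p\sum_{k,l}|(\tilde Y_k)_{jl}|\,|(\tilde A_k)_{jl}|\le\bar\kappa.$$

Since $\|B(0)\|_\gamma=1$, the upper bound follows.

The entries of $B$ have modulus one, so $\kappa(\frac12)=0$. Lemma 3.1 gives $\kappa\le1$, and letting $t\to0$ in the lower bound gives $\kappa(1)=1$. By Hölder's inequality, $\log\|B\|_\gamma$ is convex in $\gamma$. Thus $\kappa$ is finite, convex and lower semicontinuous on a compact interval, and hence continuous. By (19) it is positive for $\gamma>\frac12$, so convexity makes it strictly increasing. ∎

We can now prove the main result.

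THEOREM 3.1. *Let $\sigma:\mathbb R\to\mathbb R$ be Lipschitz continuous and not affine, let $R>0$, and let $\phi$ and $P$ be as in* (2).

(a) *Suppose that $\gamma=\frac12$, or that $\frac12<\gamma\le1$ and $R\kappa(\gamma)<w(\sigma)$. Then* (10) *and* (11) *hold with $L$ depending only on $\sigma$, $R$ and $\gamma$.*

(b) *Let $\gamma>\frac12$. Suppose that there are $C,q\ge0$ such that*

$$\inf_{g\in\mathcal R_n}\|f-g\|_{L^1(\nu)}\le Cd^qn^{-\gamma} \tag{20}$$

*for all $n$ and $d$, all $f\in\mathcal F$, and all probability measures $\nu$ on $\Omega$ with polynomial density. Then $\gamma\le1$ and $R\kappa(\gamma)\le w(\sigma)$.*

*In particular,* (8) *holds for every $1\le r<\infty$. The supremum of the exponents is unchanged if $X_n$ is replaced by $\mathcal R_n$, or if constants may grow polynomially in $d$. In the latter case it is also the supremum for the uniform norm.*

*Proof.* (a) We verify (9). The Lipschitz condition is clear. It also bounds $|\phi-\phi(0,\cdot)|$, which settles the case $\gamma=\frac12$.

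Otherwise, choose $y$ with $R\kappa(\gamma)<y<w(\sigma)$, and put

$$u_b(z):=\big(\sigma(b+z)-\sigma(b)\big)e^{-z^2}.$$

For $|\Im z|\le y$ we have $|u_b(z)|\le C|z|e^{-(\Re z)^2}$, uniformly in $b$. Shifting the contour in the Fourier transform gives

$$u_b(t)=\int_{\mathbb R}m_b(\omega)e^{i\omega t}\,d\omega,\qquad|m_b(\omega)|\le Ce^{-y|\omega|}.$$

By (7), the kernel $e^{i\omega a^Tx}$ has norm at most $e^{\kappa(\gamma)R|\omega|}$. The factor $m_b(\omega)$ only rescales columns. Lemma 3.1, applied to $e^{t^2}$, now yields

$$\|\phi-\phi(0,\cdot)\|_\gamma\le Ce^{R^2}\int_{\mathbb R}e^{(R\kappa(\gamma)-y)|\omega|}\,d\omega.$$

The right side is finite and independent of $d$.

(b) In Steps 1–3 we assume $\gamma\le1$ and prove $R\kappa(\gamma)\le w(\sigma)$. Step 4 excludes $\gamma>1$.

*Step 1: Frequency decomposition.* Choose $\delta>0$ with $2(e^{\delta R}-1)\le\frac14$. Let $\chi$ be a real even Schwartz function whose Fourier transform $\hat\chi(\xi)=\int\chi(t)e^{-i\xi t}dt$ is supported in $[-\delta,\delta]$ and satisfies $\sum_{\omega\in\delta\mathbb Z}\hat\chi(\cdot-\omega)=1$. Put

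$$\sigma_\omega:=\sigma*(e^{i\omega\,\cdot}\chi),\qquad\omega\in\delta\mathbb Z.$$

For $\omega\ne0$ the convolution kernel has integral zero. As $\sigma$ is Lipschitz continuous, $\alpha_\omega:=\|\sigma_\omega\|_{L^\infty(\mathbb R)}$ is finite. Also, $\alpha_{-\omega}=\alpha_\omega$.

Fix $0<\kappa'<\kappa(\gamma)$. We shall show that, for some $C'$ and all large $\omega\in\delta\mathbb Z$,

$$\alpha_\omega\le\omega^{C'}e^{-\kappa'R\omega}. \tag{21}$$

This suffices. Indeed, $\sigma=\sum\sigma_\omega$ in the sense of tempered distributions. The function $\sigma_0$ is entire, and its derivative $\sigma'*\chi$ is bounded on every horizontal strip. For $\omega\ne0$, the standard inequalities for bounded functions of exponential type give

$$|\sigma_\omega(z)|+|\sigma_\omega'(z)|\le(1+|\omega|+\delta)\,\alpha_\omega\,e^{(|\omega|+\delta)|\Im z|}.$$

Thus (21) implies $w(\sigma)\ge\kappa'R$, and we may let $\kappa'\to\kappa(\gamma)$.

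To prove (21), assume $\alpha_\omega>0$ and choose $b$ with $|\sigma_\omega(b)|\ge\alpha_\omega/2$. Write

$$\sigma_\omega(b+t)=\sigma_\omega(b)\,e^{i\omega t}u(t).$$

Then $u(0)=1$, $|u|\le2$ on $\mathbb R$, and $u$ has spectrum in $[-\delta,\delta]$. By Bernstein's inequality, its Taylor coefficients satisfy $|u_j|\le2\delta^j/j!$. Hence

$$\sum_{j\ge1}|u_j|R^j\le\tfrac14. \tag{22}$$

For $|a|\le R$, the real and imaginary parts of $x\mapsto\sigma_\omega(b+a^Tx)$ belong to $\|\chi\|_{L^1}\mathcal F$.

*Step 2: A nearly extremal matrix in dimension $\mathcal O(\omega)$.* By (7), there are $\lambda_0>0$ and points $x_j^0$, $a_l^0$ in the unit ball of some $\mathbb R^{d_0}$ whose matrix $B_0$ satisfies $\|B_0\|_\gamma\ge e^{\kappa'\lambda_0}$. These objects remain fixed as $\omega\to\infty$.

Put $k=\lfloor R\omega/\lambda_0\rfloor$ and $d=kd_0$. For multi-indices $j$ and $l$ of length $k$, define

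$$x_j:=\frac1{\sqrt k}\,(x^0_{j_1},\dots,x^0_{j_k}),\qquad a_l:=\frac{\lambda_0\sqrt k}\omega\,(a^0_{l_1},\dots,a^0_{l_k}).$$

Then $|x_j|\le1$ and $|a_l|\le R$, and $B=(e^{i\omega a_l^Tx_j})$ is the $k$th tensor power of $B_0$. Hence $\|B\|_\gamma\ge e^{\kappa'\lambda_0k}$. The number $M$ of its rows satisfies $\log M=\mathcal O(k)$.

Take $K=k^6$ in (13), and set

$$H_{jl}:=\int_\Omega\sigma_\omega(b+a_l^Tx)\,\rho_j(x)\,dx.$$

Let $z_j$ be independent random points with densities $\rho_j$, and let $\zeta=\max_j|z_j-x_j|\le2$. Then

$$H_{jl}=\sigma_\omega(b)\,\mathbb E\big[B_{jl}\,e^{i\omega a_l^T(z_j-x_j)}\,u(a_l^Tz_j)\big].$$

Applying Lemma 3.1 and (22) for each outcome, we find

$$\big\|H/\sigma_\omega(b)-B\big\|_\gamma\le\Big(\tfrac54\,\mathbb E\big[e^{\omega R\zeta}-1\big]+\tfrac14\Big)\|B\|_\gamma.$$

By (14), the probability that $\zeta>k^{-2}$ is at most $M(4k^2)^de^{-k^2/8}$. Since $\omega$, $d$ and $\log M$ are $\mathcal O(k)$, it follows that $\mathbb Ee^{\omega R\zeta}\to1$. For large $\omega$ we therefore have $\|H\|_\gamma\ge\frac14\alpha_\omega\|B\|_\gamma$. So one of the real matrices $\Re H$ and $\Im H$, call it $F$, satisfies

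$$\|F\|_\gamma\ge\tfrac18\,\alpha_\omega\,e^{\kappa'\lambda_0k}.$$

*Step 3: Proof of* (21). Let $D$ be an index at which $D^\gamma s_D(F)$ is largest. Comparison of (6) with the harmonic series gives

$$D^\gamma s_D(F)\ge\frac{\alpha_\omega\,e^{\kappa'\lambda_0k}}{8(1+\log M)^\gamma}. \tag{23}$$

The entries of $F$ are bounded by $\alpha_\omega$, so $s_D(F)\le\alpha_\omega$. Thus $D$ grows exponentially in $k$.

For large $\omega$, let $n\ge1$ be the largest integer satisfying (15). Then $n\ge cDk^{-13}$ and $v/D\ge c/k$, with $c>0$ independent of $\omega$. Apply Theorem 2.2 to $F/\|\chi\|_{L^1}$ and compare with (20). This gives

$$s_D(F)\le C_1k^{1/2}d^qn^{-\gamma}\le C_2\,k^{q+14}D^{-\gamma}.$$

Together with (23) and $\lambda_0k\ge R\omega-\lambda_0$, this proves (21).

*Step 4: Exponents above one are impossible.* Choose a mollification $\psi$ of $\sigma$ that is not affine. It is Lipschitz continuous, so it is not a polynomial. All its derivatives of positive order are bounded. Fix an integer $k\ge10$, and translate $\psi$ so that $\psi^{(k)}(0)\ne0$.

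Let $d\to\infty$. In Theorem 2.2 take $K=d^4$ and

$$x_z=\frac z{2\sqrt d},\qquad f_{z'}(x)=\psi\Big(\frac{R\,x^Tz'}{\sqrt d}\Big),\qquad z,z'\in\{\pm1\}^d.$$

These functions belong to $\mathcal F$. By (14), all but $\mathcal O(e^{-d})$ of the mass of $\rho_z$ lies in the ball of radius $1/d$ around $x_z$. This ball is contained in $\Omega$, and $\rho_z$ is radial on it. With $\epsilon=R/(2d)$ we obtain

$$F_{zz'}=\mathbb E\,\psi(\epsilon z^Tz'+Y)+\mathcal O(e^{-d}),$$

where $|Y|\le R/d$ and the law of the real random variable $Y$ does not depend on $z$ or $z'$.

The main term, divided by $2^d$, is a convolution operator on the group $\{\pm1\}^d$. Each of the $D=\binom dk$ Walsh functions of degree $k$ is an eigenvector, with eigenvalue

$$\mathbb E\Big[z_1\cdots z_k\,\psi\Big(\epsilon\sum_iz_i+Y\Big)\Big]=\epsilon^k\,\mathbb E\,\psi^{(k)}\Big(\epsilon\sum_{i\le k}U_i+\epsilon\sum_{i>k}z_i+Y\Big).$$

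Here the $z_i$ are random signs, the $U_i$ are uniform on $[-1,1]$, and all variables are independent. The last expectation tends to $\psi^{(k)}(0)$. Hence $s_D(F)\ge cd^{-k}$ for large $d$.

The largest $n$ allowed by (15) is of order $d^{k-9}$, and then $v/D\ge c/d$. Now (16) and (20) imply

$$\gamma(k-9)\le k+\tfrac12+q.$$

As $k$ is arbitrary, $\gamma\le1$. This completes the proof of (b).

The remaining assertions follow from (a), (b), Proposition 3.1 and the inclusion $X_n\subset\mathcal R_n$. ∎

EXAMPLE 3.1. For $\sigma=\tanh$ we have $w(\sigma)=\pi/2$, so $\gamma^*=\Gamma(\pi/(2R))$. For $R<\pi/2$, (5) holds with $\gamma=1$. For $R>\pi/2$ we have $\frac12<\gamma^*<1$, and (19) locates the exponent rather closely.

- For $\gamma=\frac34$, the choice $t=\frac14$ gives $0.324\le\kappa(\frac34)\le8^{-1/2}$. The radius at which $\gamma^*=\frac34$ therefore lies between $4.44$ and $4.85$.
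- The substitution $\tau^p=e^{-2s}$ turns the right side of (19) into $\max_{s\ge0}\sinh((2\gamma-1)s)/\cosh s$. Together with the choice $t=\frac12$ on the left, this shows that the right derivative of $\kappa$ at $\frac12$ lies between $1.07$ and $1.33$. Hence $\gamma^*=\frac12+(c+o(1))/R$ as $R\to\infty$, with $1.18\le c\le1.47$.
- For $\gamma=1-\epsilon$, take $t=\epsilon$ on the left of (19) and bound the right side by $\max_\tau(\tau^{p-1}-\tau)$. Both estimates give $\kappa(1-\epsilon)=1-\epsilon\log(1/\epsilon)+\mathcal O(\epsilon)$. Thus $1-\Gamma(1-\eta)\sim\eta/\log(1/\eta)$ as $\eta\downarrow0$, which describes the transition at $R=\pi/2$.

For the logistic and softplus functions, $w(\sigma)=\pi$. The same statements hold with all radii doubled.

EXAMPLE 3.2. For the error function, the Gaussian and the cosine, $w(\sigma)=\infty$. Here (5) holds with $\gamma=1$ for every $R$, and with no larger exponent.

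For the piecewise polynomial sigmoids of [2, Section 3], $w(\sigma)=0$, however many continuous derivatives they have. For these activations, no bound with a fixed exponent above $\frac12$ holds for all $d$ and $\nu$, even with a constant that grows polynomially in $d$. In this sense, the dependence on the dimension noted in [2] cannot be removed.

The function $\Gamma$ also governs a condition on $f$ that does not refer to an activation. For $y>0$, consider the kernel

$$\phi(x,(\omega,b))=e^{-y|\omega|}\cos(\omega^Tx+b),\qquad(\omega,b)\in\mathbb R^d\times\mathbb R. \tag{24}$$

Its class $\mathcal F$ contains every real function $f(x)=\int e^{i\omega^Tx}\hat f(\omega)\,d\omega$ with $\int e^{y|\omega|}|\hat f(\omega)|\,d\omega\le1$. This is Barron's condition [1] with an exponential weight.

PROPOSITION 3.2. *For the kernel* (24), *Theorem 3.1 holds with $R=1$ and with $w(\sigma)$ replaced by $y$. In particular, $\gamma^*=\Gamma(y)$.*

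*Proof.* The kernel is bounded and uniformly Lipschitz continuous in $x$. Splitting the columns of a matrix according to $k\le|\omega|<k+1$, we get

$$\|\phi\|_\gamma\le\sum_{k\ge0}e^{-yk}e^{\kappa(\gamma)(k+1)}.$$

This is finite if $\kappa(\gamma)<y$. Since $\|\phi(0,\cdot)\|_\gamma\le1$, Theorem 2.1 applies.

For the converse, Steps 2 and 3 above apply to $e^{-y\omega}e^{i\omega t}$ in place of $\sigma_\omega(t)$, with $b=0$ and $u=1$. Then (21) gives $y\ge\kappa'$ for every $\kappa'<\kappa(\gamma)$. Finally, $\mathcal F$ contains $e^{-y}$ times the class for $\sigma=\cos$ and $R=1$, which excludes $\gamma>1$. ∎

*Remark 3.1.* If $w(\sigma)>R\kappa(\gamma)$, the bound (11) for perceptrons also holds in $W^{m,\infty}(\Omega)$, with a constant depending in addition on $m$. To see this, use the pairs $(x,\alpha)$, $|\alpha|\le m$, as row indices in the proof of Theorem 2.1. For $\alpha\neq0$ the entries are $a^\alpha\sigma^{(|\alpha|)}(a^Tx+b)$. The proof of Theorem 3.1(a) applies to the derivatives of $\sigma$, and Lemma 3.1 handles the $|\alpha|$ linear factors of $a^\alpha$. The net grows by a factor of at most $(d+1)^m$.

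*Remark 3.2.* In [2, Remark 2.1], the question was raised whether an optimal choice of knots yields an extra dimensionless factor such as $n^{-1/2}$. In the present setting it does whenever $w(\sigma)<R$.

Suppose that, for all $n$, $d$ and $\nu$, some $n$-dimensional space approximates $\mathcal F$ in $L^2(\nu)$ with error $Cn^{-\beta}$. Spaces spanned by neurons with fixed knots are a special case. Taking $\nu$ uniform on the row points gives $\sum_{j>n}s_j^2\le C^2n^{-2\beta}$ for every matrix of $\phi$. Hence $s_{2n}\le Cn^{-1/2-\beta}$. The kernel $\phi-\phi(0,\cdot)$ is bounded and differs from $\phi$ by rank one, so (9) holds for $\frac12\le\gamma<\min(1,\frac12+\beta)$. Theorems 2.1 and 3.1 then give $\beta\le\gamma^*-\frac12$.

*Remark 3.3.* We have not evaluated the supremum (7) in closed form for $\frac12<\gamma<1$. We also do not know whether (5) holds at $\gamma=\gamma^*$ when $0<w(\sigma)\le R$, or whether the exponent $\gamma^*$ can be approached in the uniform norm with no factor depending on $d$. The lower bounds use the full range of biases in (2) and a worst-case measure $\nu$. For a particular measure, better rates are possible.
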